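\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HUE}{\mathsf{HUE}}
\newcommand{\BRUE}{\mathsf{BRUE}}
\newcommand{\UCT}{\mathsf{UCT}}
\newcommand{\Est}{\mathsf{Est}}
\DeclareMathOperator{\supp}{supp}

\title{Online Planning in Markov Decision Processes\\
with Exponentially Fewer Rollouts than Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
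We study how many rollouts are needed to choose a good action in a Markov
decision process (MDP) when, as in Monte-Carlo tree search, every rollout starts
at the current state. With $K$ actions per state, $B$ outcomes per action and
horizon $H$, there can be $(KB)^H$ histories. The worst-case guarantees of
$\BRUE$ and its successors grow at least as fast as that number.

We show that the two branching factors do not multiply. For all fixed $K\ge2$
and $B\ge1$, and any accuracy $\eps\le1/2$ with $\ln(1/\eps)=o(H)$, the
worst-case number of rollouts is
\[
\max\{K,B\}^{H+o(H)} .
\]
For $K=B$ this is essentially the square root of the number of histories. The
same number of rollouts yields an entire near-optimal policy. It also bounds the
transition period of an anytime planner whose error probability falls at an
exponential rate. The upper bound rests on a new recursive search procedure,
$\HUE$, which pairs uniform exploration with a no-regret learner at every node.
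We also prove that, for $B\ge K$, the subexponential factor cannot be replaced
by a polynomial in $H$.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) $\langle\mathcal S,A,Tr,R\rangle$ describes an
agent that applies an action $a\in A(s)$ in a state $s$, moves to a state $s'$
with probability $Tr(s,a,s')$, and collects a reward $R(s,a,s')\in[0,1]$. The
agent starts at $s_0$ and acts for $H$ steps. Let $Q_H(s_0,a)$ be the largest
expected total reward it can obtain if it begins with $a$, and let
$V_H(s_0)=\max_aQ_H(s_0,a)$. An online planner simulates the process for a while
and then recommends a first action $a$. It is judged by the \emph{simple regret}
$V_H(s_0)-Q_H(s_0,a)$.

The best-known online planners follow the scheme of Monte-Carlo tree search
(MCTS), and learn about the MDP only from rollouts issued at $s_0$. One of them,
$\UCT$ (Kocsis \& Szepesv\'ari, 2006), may need a tower of exponentials in $H$
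before it finds a good action (Coquelin \& Munos, 2007; Orseau \& Munos, 2024).
Feldman and Domshlak (2012) introduced $\BRUE$, whose simple regret decreases
exponentially in the number of rollouts after an initial \emph{transition
period}. They compared that period with the one of an idealized planner, which is
of order $(K^2B)^H$ for $K$ actions per state and $B$ outcomes per action. They
also asked how quickly a planner can reach an action that is good, if not
optimal. Later work reduced the exponential factor to $(KB)^H$, the number of
histories (Jonsson et al., 2020).

It is natural to expect that $(KB)^H$ is the truth. A planner cannot skip an
action, since any action may hide the reward. Nor can it economize on outcomes,
since it cannot steer a rollout to the outcome it wants to study.

We show that this expectation is wrong, and determine the correct base of the
exponential: it is $\max\{K,B\}$. For every $\theta>0$ we construct a planner
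that finds an $\eps$-optimal policy from
$(\max\{K,B\}+\theta)^H\,\mathrm{poly}(1/\eps)$ rollouts. On a full tree with
$K,B\ge2$, it sees only an exponentially small fraction of the histories. An
anytime version has an exponential-rate guarantee of the kind introduced with
$\BRUE$, and its transition period has the optimal base. A lower bound shows that
no smaller base is possible, even when only the first action is wanted. These are
results about sample complexity for fixed $K$ and $B$ and growing $H$. The
constants are very large, and we make no practical claims.

\section{Monte-Carlo Planning from the Root}

We consider MDPs with at most $K\ge2$ actions per state and at most $B\ge1$
possible successors per state/action pair. Throughout,
\[
M=\max\{K,B\}.
\]
Nothing is assumed about the number of states, the smallest transition
probability, or the gaps between action values. A \emph{rollout} starts at $s_0$
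and lasts for $H$ steps, or until a state with no actions is reached. The planner
chooses the actions, and observes the states, their applicable actions and the
rewards. It may adapt to everything it has seen and may use random coins.

\begin{definition}
$N(K,B,H,\eps)$ is the least $n$ for which some planner, given $K,B,H$ and
$\eps$, issues at most $n$ rollouts on each such MDP and, with probability at
least $2/3$, recommends an action of simple regret at most $\eps$.
\end{definition}

The closest earlier result is that of Jonsson et al.\ (2020), who work in this
model. Their algorithm MDP-GapE has gap-dependent guarantees, which in the worst
case amount to $(KB)^H\mathrm{poly}(H)/\eps^2$ rollouts. Their comparison table
lists the same exponential factor for the journal version of $\BRUE$. Bounds for
learning in tree MDPs contain a term for every terminal history (Shah et al.,
2026). Bounds for extensive-form games with trajectory feedback are linear in the
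size of the tree (Fiegel et al., 2023; Zhang, 2026). The latter are optimal over
all trees of a given size, but the hard tree is a single bandit followed by
forced moves, so they do not settle the case of bounded $K$ and $B$. In the other
direction, a lower bound of order $K^H$ is standard (see, e.g., Krishnamurthy,
Agarwal, \& Langford, 2016).

Sparse sampling (Kearns, Mansour, \& Ng, 2002) and TrailBlazer (Grill, Valko, \&
Munos, 2016) have guarantees that do not depend on $B$. They restart the
simulator at states of their choice, however, which rollouts do not allow.

\section{Sharing Rollouts among Subtrees}

About $B^H$ rollouts under one policy give information on all the significant
histories that this policy can reach. The policy may run a different experiment
below each outcome, so these experiments proceed in parallel at no extra cost.
We first turn this observation into a cost model, and then describe a search
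procedure that is cheap in that model.

\subsection{Regular trees and sweeps}

Fix an integer $L\ge1$. We will group $L$ consecutive steps into one level of a
tree, and call a way of acting during these steps a \emph{plan}. Put
\[
\Gamma=K^L,\qquad S=(L+1)M^L,\qquad \Pi=K^{LS}.
\]

\begin{definition}
A \emph{regular tree} is a finite tree with all leaves at the same depth. Each
leaf $z$ has a payoff $V(z)$. Each internal node $x$ has a set $\cA(x)$ of plans,
and each plan $\alpha$ has a reward $r(x,\alpha)$ and a distribution $P_\alpha$
on the children of $x$. Different plans may share children. We require:
\begin{enumerate}
\item[(R1)] $|\cA(x)|\le\Pi$, and $|\supp P_\alpha|\le S$ for every plan.
\item[(R2)] The supports of some $\Gamma$ or fewer plans cover all children of $x$.
\item[(R3)] There is a distribution $\nu_x$ on $\cA(x)$ such that, for every plan
$\alpha$ and every set $Z$ of children,
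$\nu_x\{\alpha':Z\cap\supp P_{\alpha'}\ne\emptyset\}\ge P_\alpha(Z)/(KL)$.
\end{enumerate}
The value of an internal node is
$V(x)=\max_\alpha[r(x,\alpha)+\sum_zP_\alpha(z)V(z)]$. The tree is
\emph{normalized} if all rewards are at most $0$ and all values lie in $[0,1]$.
\end{definition}

A policy selects a plan at each internal node. A \emph{front} of $x$ is a set of
nodes in the subtree of $x$, none an ancestor of another, that are all reachable
from $x$ under one policy. \emph{Opening} a node reveals its children, plans,
rewards and distributions, or its payoff if it is a leaf. A \emph{procedure at
$x$} accesses the tree by \emph{sweeps}. One sweep opens a front of $x$, each of
whose nodes is $x$ or a child of an open node. Nodes may be opened repeatedly,
and always show the same data. The \emph{cost} of a procedure is the largest
number of sweeps it can make.

Procedures of cost at most $C$ at the nodes of a front can be run together at
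cost $C$, because the union of their $t$-th sweeps is again a front. By (R2),
such procedures can therefore be run at all nodes $d$ levels below $x$ at cost
$\Gamma^dC$, once the nodes above them are open.

We will show that an MDP can be represented by a regular tree of depth $h=H/L$ in
which one sweep takes about $(L+1)^hM^H$ rollouts. Opening the whole tree takes
about $\Gamma^h=K^H$ sweeps. Our goal is to use only $\mathrm{poly}(KL)^h$
sweeps. The overhead per step of the MDP is then $\mathrm{poly}(KL)^{1/L}$, which
tends to $1$ as $L$ grows.

\subsection{Uniform exploration, hedged estimation, and $\HUE$}

The procedure $\HUE$\footnote{Short for \textbf{H}edging with \textbf{U}niform
\textbf{E}xploration.} defines at every node a nondecreasing sequence of lower
bounds on its value, one for each of $J$ \emph{rounds}. In round $j$, a node may
consult round $j-1$ of all its children, but round $j$ only of the children
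reached by a few plans. Thus the expensive factor $\Gamma$ is paid once per
round, and not once per level. Combining coarse evaluations of all actions with a
fine evaluation of one is an idea found in nested Monte-Carlo search (Cazenave,
2009) and in SmoothCruiser (Grill et al., 2019).

The difficulty is that news from below may be delayed by one round at each level.
That would force $J\approx h$ and save nothing. To reduce the delay, we split the
work of a node into two parts, in the spirit of the separation of concerns of
Feldman and Domshlak (2012). Random plans detect abrupt improvements of the
children, although they recover them only up to a large constant factor. One
further plan, chosen by the Hedge algorithm (Freund \& Schapire, 1997), follows
gradual improvements.

The parameters are $\kappa\in(0,1/4)$ and the number of rounds $J$. Set
\begin{equation}\label{eq:params}
u=\Big\lceil\frac{KL}{\kappa}\Big\rceil,\quad
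\tau=1+\ln\frac S\kappa,\quad
\Lambda=\frac{\tau\ln\Pi}{\kappa^2},\quad
\delta=e^{-\Lambda},\quad
\rho=\Big\lceil\frac{2}{\kappa\delta}\Big\rceil^{-1},\quad
\eta=\frac2J .
\end{equation}
Note that $\Lambda\ge6$, and that only $\eta$ depends on $J$.

Improvements are measured on a logarithmic scale, relative to a baseline
$j\eta+g$ that rises with the round $j$. The appropriate offset $g$ is not known,
so there is one copy of the computation for each \emph{guess} $g\in\rho\mathbb Z$.
The bounds of that copy are denoted $\ell^g_j(x)$. We put $\ell^g_j(x)=0$ for
$j\le0$, and $\ell^g_j(z)=V(z)$ for leaves $z$ and $j\ge1$. At an internal node
$x$, write
\[
v_j(\alpha)=r(x,\alpha)+\sum_zP_\alpha(z)\,\ell^g_j(z).
\]
Round $j\ge1$ of copy $g$ at $x$ has the following components.
\begin{itemize}
\item \textsf{explore}: Draw $u$ plans independently from $\nu_x$. Let
$\tilde\ell(z)=\ell^g_j(z)$ if $z$ is in the support of one of them, and
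$\tilde\ell(z)=\ell^g_{j-1}(z)$ otherwise. Put
\[
w_j=\max_\alpha\Big[r(x,\alpha)+\sum_zP_\alpha(z)\tilde\ell(z)\Big].
\]
\item \textsf{estimate}: Draw one plan $\alpha_j$, giving $\alpha$ a probability
proportional to $\exp\big(\frac\kappa\tau\sum_{1\le i<j}\gamma_i(\alpha)\big)$,
where
\[
\gamma_i(\alpha)=\min\Big\{\tau,\ \ln\Big(1+
\frac{(v_i(\alpha)-w_i)^+}{\max\{w_i-i\eta-g,\ \delta/2\}}\Big)\Big\}.
\]
\item \textsf{update}:
$\ell^g_j(x)=\max\big\{w_j,\ v_j(\alpha_j),\ \ell^{g-\rho}_{j-1}(x),\
\ell^{g}_{j-1}(x),\ \ell^{g+\rho}_{j-1}(x)\big\}$.
\end{itemize}
Each triple $(x,g,j)$ has its own independent coins, which are reused if the
triple is needed again. $\HUE$ returns $\ell^0_J$ of the root, and computes only
those bounds that this value depends on.

On a normalized tree, induction gives
\begin{equation}\label{eq:basic}
0\le\ell^g_{j-1}(x)\le\ell^g_j(x)\le V(x),
\qquad
\ell^g_j(x)\ge\ell^{g'}_{j-|g-g'|/\rho}(x).
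\end{equation}
So a wrong guess never makes a bound invalid, and passing from one guess to
another costs only a delay.

\section{Upper Bounds on the Number of Rollouts with $\HUE$}

Our main result is Theorem~\ref{thm:upper}. This section states it, together with
the lemmas from which it follows. The full proofs are in
Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For all $K\ge2$, $B\ge1$ and $\theta>0$ there is a constant $c=c(K,B,\theta)$
with the following property. For every $H\ge1$ and $\eps\in(0,1]$, some planner
issues at most
\[
\big(\max\{K,B\}+\theta\big)^H\,(2/\eps)^{c}
\]
rollouts and, with probability at least $2/3$, returns both a policy of expected
total reward at least $V_H(s_0)-\eps$ and a number within $\eps$ of $V_H(s_0)$.
The first action of this policy is deterministic, and so has simple regret at
most $\eps$.
\end{theorem}

Since $\theta$ is arbitrary, $N(K,B,H,\eps)\le M^{H+o(H)}$ whenever
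$\ln(1/\eps)=o(H)$. If $B\le K$, the base is that of searching a deterministic
tree. If $K\le B$, it is that of listing the histories of a single policy. The
theorem also covers partially observable processes with $K$ actions and $B$
observations, the reward being part of the observation, because their histories
form an MDP. In particular, for $B\le K$ the classical $K^H$ lower bound for such
processes has the right base, whatever the number of hidden states.

The planner of Theorem~\ref{thm:upper} is told $\eps$. Interleaving runs at
different accuracies gives an anytime guarantee.

\begin{corollary}\label{cor:anytime}
For all $K\ge2$, $B\ge1$ and $\theta>0$ there are a constant $c'$ and an anytime
planner whose recommendation $a_n$ after $n$ rollouts satisfies, for all $H$, $n$
and $\eps\in(0,1]$,
\[
\Prob\{V_H(s_0)-Q_H(s_0,a_n)>\eps\}\le
21K\exp\Big(-\frac{n}{(M+\theta)^H(2/\eps)^{c'}}\Big).
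\]
\end{corollary}

Let $\Delta$ be the smallest positive gap at $s_0$, and take
$\eps=\min\{1,\Delta/2\}$. The right-hand side then bounds the probability of a
suboptimal recommendation, and $H$ times it bounds the expected simple regret.
The transition period is $(M+\theta)^H\mathrm{poly}(1/\eps)$.

The proof of Theorem~\ref{thm:upper} has three parts. The first connects rollouts
to sweeps. As in sparse sampling, the tree is built from sampled transitions. To
obtain (R3), likely outcomes are split into several independent copies.

\begin{lemma}\label{lem:sim}
Let $L$ divide $H$, and let $\eps\in(0,1]$. With each MDP one can associate a
random regular tree $\cT$ of depth $H/L$, with zero payoffs at the leaves and
values in $[0,H]$, and a method for carrying out a sweep with at most
$(L+1)^{H/L}M^H(2H/\eps)^{c_1}$ rollouts, where $c_1=c_1(K,B,L)$. For any
procedure at the root, the following hold together with probability at least
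$0.9$.
\begin{enumerate}
\item[(a)] All sweeps of the procedure are carried out successfully.
\item[(b)] The value of the root is within $\eps/4$ of $V_H(s_0)$.
\item[(c)] Every policy of $\cT$ whose reachable nodes are open can be executed
in the MDP, with a deterministic first action and an expected total reward within
$\eps/4$ of its value in $\cT$.
\end{enumerate}
\end{lemma}

The second part is the central one. It says that the delay of $\HUE$ is, in
effect, an arbitrarily small fraction of a round per level.

\begin{lemma}\label{lem:hue}
On any regular tree of depth $h$, $\HUE$ has cost at most $(8u)^h(12\Gamma)^J$.
There are integers $m$ and $J_0$, depending only on $\kappa,K,B,L$, such that if
the tree is normalized, $m$ divides $h$, and $J\ge J_0$, then at the root $x_0$
\[
\E\big[V(x_0)-\ell^0_J(x_0)\big]\le 44\,\kappa\,h/J .
\]
\end{lemma}

We prove this with a potential on sequences $\ell=(\ell_1,\dots,\ell_J)$. Let
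$\lambda=\Lambda/\eta$, and define
\[
\Phi(\ell,b)=\lambda b+\sum_{j=1}^J\ln(\ell_j-j\eta-b),
\qquad
F(\ell)=\max_b\Phi(\ell,b),
\]
where $b$ ranges over the numbers that make all arguments of $\ln$ positive. This
has the form of an optimized certainty equivalent (Ben-Tal \& Teboulle, 1986).
Lowering a whole sequence by $\eta$, the rise of the baseline in one round, costs
exactly $\Lambda$. The next lemma shows that a node with a good guess loses only
$O(\kappa\Lambda)$.

\begin{lemma}\label{lem:node}
Let $x$ be an internal node of a normalized regular tree, let $g$ be a guess, and
fix the coins of all nodes below $x$. Let $\alpha^*$ be a plan with distribution
$P$, let $b(z)$ be a number for each $z\in\supp P$, and put
\[
b=r(x,\alpha^*)+\sum_zP(z)b(z),\quad
a_j(z)=\ell^g_{j-1}(z)-j\eta-b(z),\quad
a_j=\sum_zP(z)a_j(z).
\]
Suppose that $b\ge-4$, that $|b-g|\le\rho$, that $a_j(z)\ge\delta/2$ for all
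$z\in\supp P$ and $1\le j\le J$, and that $\sum_{j=1}^J\eta/a_j\le2\Lambda+4$.
Then
\[
\E\,\Phi(\ell^g(x),b)\ \ge\ \lambda r(x,\alpha^*)
+\sum_zP(z)\,\Phi(\ell^g(z),b(z))-21\kappa\Lambda .
\]
\end{lemma}

It remains to supply good guesses. Along an optimal path, suitable offsets form a
bounded submartingale, so the guess has to change only a bounded number of times
in expectation. Over sufficiently many levels, the delay caused by these changes
is negligible.

\begin{lemma}\label{lem:band}
There are integers $m$ and $J_0$, depending only on $\kappa,K,B,L$, such that the
following holds for $J\ge J_0$. Let $x_0$ be a node of height at least $m$ in a
normalized regular tree, and let $x_0,\dots,x_m$ be the random path of an optimal
policy $\alpha^*$, drawn independently of the coins. Then
\[
\E F(\ell^0(x_0))\ \ge\
\E\Big[\lambda\sum_{t<m}r(x_t,\alpha^*(x_t))+F(\ell^0(x_m))\Big]-22\kappa\Lambda m .
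\]
\end{lemma}

Lemma~\ref{lem:hue} gives only constant accuracy. The third part of the proof
uses a coarse estimate of the values to reshape the rewards (Ng, Harada, \&
Russell, 1999), applies $\HUE$ to what remains, and repeats.

\begin{lemma}\label{lem:refine}
Let $\eps\in(0,1]$. For regular trees of depth $h\le H$, with zero payoffs at the
leaves and values in $[0,H]$, there is a procedure of cost at most
$(120KL)^{6h}(2H/\eps)^{c_2}$, where $c_2=c_2(K,B,L)$. With probability at least
$0.9$, it returns a number within $\eps/2$ of the root value and an
$\eps/2$-optimal policy whose reachable nodes are open.
\end{lemma}

Theorem~\ref{thm:upper} follows by running this procedure on the tree of
Lemma~\ref{lem:sim}, with $L$ large.

\section{Lower Bounds on the Number of Rollouts}

A policy can have about $B^H$ entries, so it is no surprise that learning one
takes that many rollouts. The next theorem shows that choosing only the first
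action is no easier on the exponential scale.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $B\ge1$ and $\eps\le1/2$.
\begin{enumerate}
\item[(a)] $N(K,B,H,\eps)\ge K^H/6$. If $\eps<B^{-H}$, then
$N(K,B,H,\eps)\ge(KB)^H/6$.
\item[(b)] If $B\ge2$, there is $c_3>0$ such that, for all large $H$,
\[
N(K,B,H,\eps)\ge B^H\exp\big(c_3H/\ln^2H\big).
\]
\end{enumerate}
\end{theorem}

Part (a) is the usual needle-in-a-haystack argument. Its second statement shows
that the restriction on $\eps$ in our results is needed: at exponentially small
accuracies the base can be larger than $M$. Part (b) uses two distributions over
MDPs that agree on every sufficiently narrow view, a tree version of bounded
indistinguishability (Bogdanov et al., 2016). It shows that for $B\ge K$ no
planner achieves $M^H\mathrm{poly}(H)$, so Theorem~\ref{thm:upper} is false with
$\theta=0$. The proofs are in Appendix~\ref{app:lower}. Together,
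Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the base exactly.

\begin{corollary}
For all $K\ge2$ and $B\ge1$, and every sequence $\eps_H\in(0,1/2]$ with
$\ln(1/\eps_H)=o(H)$,
\[
\lim_{H\to\infty}N(K,B,H,\eps_H)^{1/H}=\max\{K,B\}.
\]
\end{corollary}

\section{Summary}

At any accuracy that is not exponentially small, planning from rollouts takes
$\max\{K,B\}^{H+o(H)}$ rollouts in the worst case. This holds both for a good
first action and for a good policy, and it is compatible with an anytime
exponential-rate guarantee.

Several questions remain. We have not determined the $o(H)$ term, which for
$B\ge K$ is at least of order $H/\ln^2H$. Our exponent of $1/\eps$ is very large
and depends on $K$, $B$ and $\theta$, so the earlier bounds of order
$(KB)^H/\eps^2$ remain better for short horizons and for very small $\eps$.
Finally, it would be valuable to know whether a planner as simple as $\BRUE$ can
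obtain part of the saving at the horizons met in practice.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ben-Tal, A., \& Teboulle, M. (1986). Expected utility, penalty functions,
and duality in stochastic nonlinear programming. \emph{Management Science, 32}.
\item Bogdanov, A., Ishai, Y., Viola, E., \& Williamson, C. (2016). Bounded
indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}.
\item Cazenave, T. (2009). Nested Monte-Carlo search. In \emph{IJCAI}.
\item Coquelin, P.-A., \& Munos, R. (2007). Bandit algorithms for tree search. In
\emph{UAI}.
\item Feldman, Z., \& Domshlak, C. (2012). Simple regret optimization in online
planning for Markov decision processes. arXiv:1206.3382. Journal version:
\emph{JAIR, 51} (2014).
\item Fiegel, C., M\'enard, P., Kozuno, T., Munos, R., Perchet, V., \& Valko, M.
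(2023). Adapting to game trees in zero-sum imperfect information games. In
\emph{ICML}.
\item Freund, Y., \& Schapire, R. E. (1997). A decision-theoretic generalization
of on-line learning and an application to boosting. \emph{JCSS, 55}.
\item Grill, J.-B., Domingues, O. D., M\'enard, P., Munos, R., \& Valko, M.
(2019). Planning in entropy-regularized Markov decision processes and games. In
\emph{NeurIPS}.
\item Grill, J.-B., Valko, M., \& Munos, R. (2016). Blazing the trails before
beating the path: Sample-efficient Monte-Carlo planning. In \emph{NIPS}.
\item Jonsson, A., Kaufmann, E., M\'enard, P., Domingues, O. D., Leurent, E., \&
Valko, M. (2020). Planning in Markov decision processes with gap-dependent sample
complexity. In \emph{NeurIPS}. arXiv:2006.05879.
\item Kearns, M., Mansour, Y., \& Ng, A. Y. (2002). A sparse sampling algorithm
for near-optimal planning in large Markov decision processes. \emph{Machine
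Learning, 49}.
\item Kocsis, L., \& Szepesv\'ari, C. (2006). Bandit based Monte-Carlo planning.
In \emph{ECML}.
\item Krishnamurthy, A., Agarwal, A., \& Langford, J. (2016). PAC reinforcement
learning with rich observations. In \emph{NIPS}. arXiv:1602.02722.
\item Lyons, R. (1992). Random walks, capacity and percolation on trees.
\emph{Annals of Probability, 20}.
\item Ng, A. Y., Harada, D., \& Russell, S. (1999). Policy invariance under
reward transformations: Theory and application to reward shaping. In \emph{ICML}.
\item Orseau, L., \& Munos, R. (2024). Super-exponential regret for UCT, AlphaGo
and variants. arXiv:2405.04407.
\item Shah, A., Anandanarayanan, R., Moharir, S., \& Kalyanakrishnan, S. (2026).
On-line learning in tree MDPs by treating policies as bandit arms. In
\emph{AAMAS}. arXiv:2605.04979.
\item Zhang, Y. (2026). Minimax regret in extensive-form games with unknown
trees. arXiv:2612.33765.
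\end{list}
\endgroup

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Proposition~\ref{prop:margin} and Lemma~\ref{lem:node} give Lemma~\ref{lem:band}.
That lemma gives Lemma~\ref{lem:hue}, which in turn gives Lemma~\ref{lem:refine}.
Lemma~\ref{lem:sim} is proved separately. Sequences $\ell$ are always extended by
$\ell_j=0$ for $j\le0$.

\begin{proposition}[The optimal offset]\label{prop:margin}
Let $0\le\ell_1\le\dots\le\ell_J\le1$. Then $\Phi(\ell,\cdot)$ has a unique
maximizer $b$, and $b\in[-3,-1]$. The numbers $y_j=\ell_j-j\eta-b$ satisfy
\[
\sum_{j=1}^J\frac{\eta}{y_j}=\Lambda,\qquad
y_j\ge\delta\ \ (1\le j\le J),\qquad y_j\ge1\ \ (j\le0).
\]
\end{proposition}

\begin{proof}
The function $\Phi(\ell,\cdot)$ is strictly concave and tends to $-\infty$ at
both ends of its domain. Its maximizer satisfies $\sum_j1/y_j=\lambda$, which is
the stated identity. Since $y_J>0$, we have $b<\ell_J-2\le-1$, and so $y_j\ge1$
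for $j\le0$. Some $y_j$ with $1\le j\le J$ is at most $J/\lambda=2/\Lambda\le1$,
which gives $b\ge-3$. Finally, fix $1\le k\le J$. Monotonicity of $\ell$ gives
$y_{k-i}\le y_k+i\eta$ for $0\le i\le k$. Hence
\[
\Lambda\ge\sum_{i=0}^{k-1}\frac{\eta}{y_k+i\eta}
\ge\ln\frac{y_k+k\eta}{y_k}\ge\ln\frac{y_0}{y_k}\ge\ln\frac1{y_k}.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:node}}

For $1\le j\le J$ put
\[
Y_j(z)=\ell^g_j(z)-j\eta-b(z),\qquad
Y_j=\sum_zP(z)Y_j(z)=v_j(\alpha^*)-j\eta-b,
\]
\[
T_j=\sum_zP(z)\ln Y_j(z),\qquad W_j=w_j-j\eta-b .
\]
The terms containing $\lambda$ cancel, so we must show that
\begin{equation}\label{eq:goal}
\E\sum_{j=1}^J\ln\big(\ell^g_j(x)-j\eta-b\big)\ge\sum_{j=1}^JT_j-21\kappa\Lambda .
\end{equation}

\paragraph{Total growth.}
We have $Y_j(z)\ge a_j(z)\ge\delta/2$, $Y_J\le3$, and $Y_j=a_{j+1}+\eta$ for
$j<J$. Therefore
\begin{equation}\label{eq:growth}
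\sum_{j=1}^J\ln\frac{Y_j}{a_j}
=\ln\frac{Y_J}{a_1}+\sum_{j=2}^J\ln\Big(1+\frac\eta{a_j}\Big)
\le\ln\frac6\delta+2\Lambda+4\le4\Lambda .
\end{equation}

\paragraph{Exploration.}
Fix $j$. Call a child $z$ \emph{likely} if $P(z)\ge\kappa/S$. By (R1), the other
children have total probability at most $\kappa$. Call $z$ \emph{seen} if it is
in the support of one of the $u$ plans drawn in round $j$. Taking $\alpha^*$ in
the definition of $w_j$ gives
\[
W_j\ge\sum_{z\text{ seen}}P(z)Y_j(z)+\sum_{z\text{ not seen}}P(z)a_j(z),
\]
where the sums are over $\supp P$ and all terms are positive. Let $X_j$ be the
maximum of $a_j$ and of $Y_j(z)$ over the likely seen children. Then
$W_j\ge a_j\ge\delta/2$ and $W_j\ge(\kappa/S)X_j$.

Let $p(t)=P\{z:\ln Y_j(z)>t\}$. Markov's inequality gives $p(t)\le Y_je^{-t}$, so
\[
T_j-\ln X_j\le\int_{\ln X_j}^\infty p(t)\,dt\le1+I_j,
\quad\text{where}\quad
I_j=\int_{\ln a_j}^{\ln Y_j}p(t)\,\mathbf 1\{\ln X_j\le t\}\,dt .
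\]
Consequently,
\begin{equation}\label{eq:weak}
T_j-\ln W_j\le\tau+I_j .
\end{equation}
Let $p'(t)\ge p(t)-\kappa$ be the total probability of the likely children with
$\ln Y_j(z)>t$. If $\ln X_j\le t$, none of them is seen. By (R3),
\[
p(t)\,\Prob\{\ln X_j\le t\}\le\kappa+p'(t)\,e^{-up'(t)/(KL)}
\le\kappa+\frac{KL}u\le2\kappa .
\]
Integrating over $t$ and using \eqref{eq:growth} gives
$\sum_j\E I_j\le8\kappa\Lambda$.

\paragraph{Estimation.}
Let $f(t)=\min\{\tau,\ln(1+t)\}$, and define the gains for the true offset by
$\gamma^\circ_j(\alpha)=f\big((v_j(\alpha)-w_j)^+/W_j\big)$. The update rule
gives
\begin{equation}\label{eq:update}
\ln\big(\ell^g_j(x)-j\eta-b\big)\ge\ln W_j+\gamma^\circ_j(\alpha_j).
\end{equation}
Also $\gamma^\circ_j(\alpha^*)=\min\{\tau,(\ln Y_j-\ln W_j)^+\}$. Since
$T_j\le\ln Y_j$ by Jensen's inequality, \eqref{eq:weak} and \eqref{eq:growth}
yield
\begin{equation}\label{eq:target}
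T_j\le\ln W_j+\gamma^\circ_j(\alpha^*)+I_j,
\qquad
\sum_j\gamma^\circ_j(\alpha^*)\le4\Lambda .
\end{equation}

Because $W_j\ge\delta/2$, the denominator in the definition of $\gamma_j$ differs
from $W_j$ by at most $\rho\le\kappa W_j$. The function $f$ is concave and
nondecreasing with $f(0)=0$. Hence $\gamma_j\ge(1-\kappa)\gamma^\circ_j$ and
$\gamma^\circ_j\ge(1-\kappa)\gamma_j$.

Now condition on the exploration draws of all rounds. The gains
$\gamma_j(\alpha)\in[0,\tau]$ are then fixed, since they do not depend on the
plans $\alpha_i$. In round $j$, the logarithm of the sum of the Hedge weights
grows by at most $(e^\kappa-1)\E\gamma_j(\alpha_j)/\tau$. It starts at no more
than $\ln\Pi$, and ends at no less than $(\kappa/\tau)\sum_j\gamma_j(\alpha^*)$.
Therefore
\[
\E\sum_j\gamma_j(\alpha_j)\ge(1-\kappa)\sum_j\gamma_j(\alpha^*)-\frac{\tau\ln\Pi}\kappa .
\]
The subtracted term equals $\kappa\Lambda$. Passing to $\gamma^\circ$ on both
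sides,
\[
\E\sum_j\gamma^\circ_j(\alpha_j)
\ge(1-3\kappa)\sum_j\gamma^\circ_j(\alpha^*)-\kappa\Lambda
\ge\sum_j\gamma^\circ_j(\alpha^*)-13\kappa\Lambda .
\]
Combining this with \eqref{eq:update}, \eqref{eq:target} and
$\sum_j\E I_j\le8\kappa\Lambda$ proves \eqref{eq:goal}.\qed

\subsection*{Proof of Lemma~\ref{lem:band}}

Put
\[
D_0=\frac{156}{\rho^3},\qquad
m=\Big\lceil\frac{10D_0}{\delta\kappa\Lambda}\Big\rceil,\qquad
J_0=\Big\lceil\frac{8(m+D_0)}\delta\Big\rceil .
\]
Then $\eta(m+D_0)\le\delta/4$ for $J\ge J_0$. We consider only nodes reachable
from $x_0$ under $\alpha^*$. Those $m$ levels below $x_0$ are \emph{bottom}
nodes, and those above them are \emph{upper} nodes. Fix the coins of the bottom
nodes and of their descendants.

\paragraph{Offsets and guesses.}
For a bottom node $z$, let $b(z)$ maximize $\Phi(\ell^0(z),\cdot)$. For an upper
node $x$, let
\[
b(x)=r(x,\alpha^*(x))+\sum_zP_{\alpha^*(x)}(z)\,b(z).
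\]
The expected reward collected by $\alpha^*$ between $x$ and the bottom is
nonpositive. It is at least $-1$, because it is a difference of values in
$[0,1]$. By Proposition~\ref{prop:margin}, all offsets therefore lie in
$[-4,-1]$. Since rewards are nonpositive, $X_t=b(x_t)+4$ is a submartingale with
values in $[0,3]$.

Assign guesses from the top down, treating the parent of $x_0$ as having guess
$0$. An upper node $x$ keeps the guess of its parent if that guess is within
$\rho$ of $b(x)$. Otherwise $g(x)$ is a multiple of $\rho$ nearest to $b(x)$.
Bottom nodes have guess $0$. Let $D(x)$ be the distance between the guesses of
$x$ and of its parent, divided by $\rho$. It is an integer in $[0,4/\rho]$.
Neither the offsets nor the guesses depend on the coins of upper nodes.

Start the path at any node, and let $t_1,t_2,\dots$ be the successive times at
which an upper node changes the guess. Set $t_k=m$ if there is no $k$-th change.
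Between two consecutive changes, $X$ moves by more than $\rho/2$. Since $X$ is a
nonnegative submartingale, optional stopping gives
\[
\E\sum_k(X_{t_{k+1}}-X_{t_k})^2\le\E\sum_k(X_{t_{k+1}}^2-X_{t_k}^2)\le9 .
\]
The expected number of changes is thus at most $1+36/\rho^2$. Allowing also for a
change at the starting node and one at the bottom, we obtain, for every $t$,
\begin{equation}\label{eq:switch}
\E\Big[\sum_{i=t}^mD(x_i)\ \Big|\ x_t\Big]
\le\frac4\rho\Big(3+\frac{36}{\rho^2}\Big)\le D_0 .
\end{equation}

\paragraph{The hypotheses of Lemma~\ref{lem:node}.}
In this step all coins are fixed, and expectations refer to the path only. For
every integer $j\le J$, let $y_j(x)=\ell^{g(x)}_j(x)-j\eta-b(x)$. For an upper
node $x$, define $a_j(z)$ and $a_j$ as in Lemma~\ref{lem:node}, with $g=g(x)$.
Then
\[
y_j(x)\ge a_j,\qquad
a_j(z)\ge y_{j-1-D(z)}(z)-\eta\,(1+D(z)).
\]
The first inequality holds for $j\ge1$ because $w_j\ge v_{j-1}(\alpha^*(x))$, and
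for $j\le0$ because rewards are nonpositive. The second follows from
\eqref{eq:basic}. Iterate both down to the bottom, and let $\sigma$ be the sum of
$1+D$ over the path from $z$ to $x_m$, both included. By \eqref{eq:switch},
$\eta\,\E[\sigma\mid z]\le\delta/4$. By Proposition~\ref{prop:margin},
$y_i(x_m)\ge\delta$ for all $i\le J$. Hence
\[
a_j(z)\ge\E\big[y_{j-\sigma}(x_m)-\eta\sigma\mid z\big]
\ge\tfrac12\E\big[y_{j-\sigma}(x_m)\mid z\big]\ge\delta/2 .
\]
In particular, $y_j(x)\ge\delta/2$ for all $j\le J$. Averaging over $z$, and
using Jensen's inequality and Proposition~\ref{prop:margin},
\[
\sum_{j=1}^J\frac\eta{a_j}
\le2\,\E\Big[\sum_{j=1}^J\frac{\eta}{y_{j-\sigma}(x_m)}\ \Big|\ x\Big]
\le2(\Lambda+J\eta)=2\Lambda+4 .
\]
So Lemma~\ref{lem:node} applies at every upper node, whatever the coins below it.

\paragraph{The price of changing the guess.}
Let $z$ be an upper or bottom node, let $g'$ be the guess of its parent, and
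write $D=D(z)$ and $y_j=y_j(z)$. By \eqref{eq:basic},
$\ell^{g'}_j(z)-j\eta-b(z)\ge y_{j-D}-D\eta$. Since $y_{j-D}\ge\delta/2$ and
$D\eta\le\delta/4$,
\[
\sum_{j=1}^J\ln(y_{j-D}-D\eta)
\ge\sum_{j=1}^J\ln y_{j-D}-\frac{4JD\eta}\delta
\ge\sum_{j=1}^J\ln y_j-D\ln5-\frac{8D}\delta .
\]
The last step uses $y_j\ge1$ for $j\le0$, and $y_j\le5$ for $j\ge1$. Thus
\begin{equation}\label{eq:shift}
\Phi(\ell^{g'}(z),b(z))\ge\Phi(\ell^{g(z)}(z),b(z))-10D(z)/\delta .
\end{equation}

\paragraph{Summing up.}
Begin with $F(\ell^0(x_0))\ge\Phi(\ell^0(x_0),b(x_0))$, and apply
\eqref{eq:shift} and Lemma~\ref{lem:node} alternately, taking expectations over
the coins of the upper nodes. At the bottom,
$\Phi(\ell^0(x_m),b(x_m))=F(\ell^0(x_m))$. By \eqref{eq:switch}, the total
expected loss is at most $21\kappa\Lambda m+10D_0/\delta\le22\kappa\Lambda m$.
Averaging over the coins fixed at the start completes the proof.\qed

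\subsection*{Proof of Lemma~\ref{lem:hue}}

Let $C(h,j)$ be the cost of computing $\ell^g_1(x),\dots,\ell^g_j(x)$ at a node
of height $h$. We open $x$, compute three copies at $x$ up to round $j-1$,
compute copy $g$ at all children up to round $j-1$, and compute it up to round
$j$ on the supports of $u+1$ plans. Therefore
\[
C(h,j)\le1+3C(h,j-1)+\Gamma C(h-1,j-1)+(u+1)C(h-1,j),
\]
with $C(h,0)=0$ and $C(0,j)\le1$. Inductively, each of the four terms is at most
a quarter of $(8u)^h(12\Gamma)^j$. This proves the bound on the cost.

The function $F$ is nondecreasing in each coordinate. On the constant sequence
$(v,\dots,v)$ it equals $\lambda v+F(0)$, and the sequence of a leaf $z$ is
constant with $v=V(z)$. Applying Lemma~\ref{lem:band} $h/m$ times gives
\[
\lambda\,\E\ell^0_J(x_0)+F(0)\ \ge\ \E F(\ell^0(x_0))\ \ge\
\lambda V(x_0)+F(0)-22\kappa\Lambda h .
\]
Now divide by $\lambda=\Lambda J/2$.\qed

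\subsection*{Proof of Lemma~\ref{lem:refine}}

Take $\kappa=1/(8000L^2)$, so that $u=8000KL^3$. Let $h_0$ be a multiple of $mL$,
and put
\[
J=h_0/L,\qquad q=\tfrac1{20}(\Gamma S)^{-2h_0-1}.
\]
Let $t$ be the least odd integer with $e^{-0.18t}\le q$. It grows only linearly
in $h_0$. We fix $h_0$, depending only on $K,B,L$, so large that $J\ge J_0$ and
$3t(J+1)\le2^{h_0}$.

For a node $x$, let $k(x)$ be its height divided by $h_0$, rounded up. Then
attach below every leaf a long path with a single zero-reward plan at each node,
and put $k=0$ and $V=0$ on these paths. We construct procedures $\Est(x,i)$, for
$i\ge0$, such that
\begin{equation}\label{eq:est}
\Prob\big\{|\Est(x,i)-V(x)|>H2^{k(x)-i}\big\}\le q .
\end{equation}
If $k(x)=0$ or $i=0$, the procedure returns $0$. Otherwise it returns the median
of $t$ independent \emph{trials}. Put $\xi=H2^{k(x)-i}$. By Hoeffding's
inequality, it suffices to make each trial accurate to within $\xi$ with
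probability at least $0.8$.

\paragraph{One trial.}
The \emph{window} consists of $x$ and the $h_0$ levels below it. For each node
$x'$ at most $h_0+J$ levels below $x$, including $x$, let $U(x')$ be the result
of one run of $\Est(x',i-1)$. For each leaf $z$ of the window, let $U'(z)$ be the
result of one run of $\Est(z,i)$. The coins of these runs are fixed in advance,
and a run is executed only when its result is needed. By induction on $k(x)+i$
and a union bound, with probability at least $0.9$ all of them satisfy
\begin{equation}\label{eq:inputs}
|U-V|\le2\xi,\qquad|U'-V|\le\xi/2 .
\end{equation}
Assume \eqref{eq:inputs}. Let $V'$ be the value function of the window with leaf
payoffs $U'$. Then $|V'-V|\le\xi/2$.

Let $\cB$ be the Bellman operator,
$(\cB U)(x')=\max_\alpha[r(x',\alpha)+\sum_zP_\alpha(z)U(z)]$. It is convex, does
not increase sup-norm distances, and fixes $V$. The function
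$\bar U=\frac1J\sum_{d=0}^{J-1}\cB^dU$ therefore satisfies, on the window,
\[
|\bar U-V|\le2\xi,\qquad
\cB\bar U\le\bar U+\frac{\cB^JU-U}J\le\bar U+\frac{4\xi}J .
\]
For $x'$ lying $d$ levels below $x$, put $\Psi(x')=\bar U(x')+4\xi(h_0-d)/J$.
Then
\[
\cB\Psi\le\Psi\ \text{ at the internal nodes of the window},\qquad
-(4L+\tfrac52)\xi\le V'-\Psi\le\tfrac52\xi .
\]
Let $G=9L\xi$, and give the window the rewards and leaf payoffs
\[
\tilde r(x',\alpha)=\frac{r(x',\alpha)+\sum_zP_\alpha(z)\Psi(z)-\Psi(x')}{G},
\qquad
\tilde V(z)=1+\frac{U'(z)-\Psi(z)-\frac52\xi}{G}.
\]
By backward induction, its value function is
$\tilde V=1+(V'-\Psi-\frac52\xi)/G$. This lies in $[0,1]$, and $\tilde r\le0$.
The reshaped window is thus a normalized regular tree.

Run $\HUE$ on it with $J$ rounds and fresh coins. By Lemma~\ref{lem:hue}, the
error, which is nonnegative, has mean at most $44\kappa L$. It exceeds $1/(18L)$
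with probability at most $792\kappa L^2<0.1$. The trial returns
$\Psi(x)+\frac52\xi+G(\ell^0_J(x)-1)$. With overall probability at least $0.8$,
this is within $\xi/2$ of $V'(x)$ and hence within $\xi$ of $V(x)$. This proves
\eqref{eq:est}.

\paragraph{Cost.}
Let $C(k,i)$ be the largest cost of $\Est(x,i)$ over nodes with $k(x)\le k$. To
open a node of the reshaped window, it suffices to open all nodes at most $J$
levels below it, to evaluate $U$ at each of them and, at a leaf of the window, to
evaluate $U'$. This can be done in parallel on a front. One sweep of the reshaped
window therefore costs at most
\[
(J+1)\Gamma^J\big(1+C(k,i-1)+C(k-1,i)\big).
\]
The cost bound of Lemma~\ref{lem:hue} holds whether or not \eqref{eq:inputs}
does. Hence $C(k,i)\le C_0(1+C(k,i-1)+C(k-1,i))$, where
$C_0=t(J+1)(8u)^{h_0}(12\Gamma^2)^J$. Since $\Gamma^J=K^{h_0}$,
\[
3C_0\le(192uK^2)^{h_0}\le(120KL)^{3h_0},
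\]
and induction gives $C(k,i)\le(3C_0)^{k+i}$.

Taking $i=k(x)+\lceil\log_2(4H^2/\eps)\rceil$ gives accuracy $\eps/(4H)$. As
$k(x)\le h/h_0+1$, the cost is $(120KL)^{6h}(2H/\eps)^{O(1)}$. The original tree
has at most $(\Gamma S)^{h+1}$ nodes. If each node uses the median of $O(H)$ such
runs, then with probability at least $0.9$ the estimates at all nodes are
accurate.

Finally, build the policy from the top down. At each level, open the nodes that
the policy can reach, estimate the values of all their children, and choose
greedy plans. These nodes form a front, so the total cost is that of $O(\Gamma H)$
estimates. The policy loses at most $\eps/(2H)$ per level, and so at most
$\eps/2$ in all. One further estimate gives the root value.\qed

\subsection*{Proof of Lemma~\ref{lem:sim}}

By repeating actions, and by making terminal states absorbing with zero reward,
we may assume that every state has exactly $K$ actions. Put
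\[
\omega=S^{H/L}=(L+1)^{H/L}M^H,\qquad
n_0=\lceil c_0H^5/\eps^2\rceil,\qquad
n=\lceil8H\omega n_0/\eps\rceil,
\]
where $c_0=c_0(K,B,L)$ is a sufficiently large constant.

\paragraph{The sampled tree.}
We first define a tree of depth $H$ in which each node $x$ has a state and a
\emph{mass} $\mu(x)$. The root has state $s_0$ and mass $1$. A node is
\emph{heavy} if $n\mu(x)\ge n_0$, and \emph{light} otherwise. For a heavy node
$x$ with state $s$ and each action $a$, draw $\lceil n\mu(x)\rceil$ fresh
independent successors from $Tr(s,a,\cdot)$, and let $\hat P_{x,a}$ be their
empirical distribution. For a light node, $\hat P_{x,a}$ is concentrated on a
dummy state, reached with reward $0$.

Let $x^\circ$ be the deepest ancestor of $x$, possibly $x$ itself, whose depth is
a multiple of $L$. Suppose that the children of $x$ lie $i$ steps below
$x^\circ$, so that $1\le i\le L$. Each $s'$ with $\hat P_{x,a}(s')>0$ gives rise
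to
\[
\Big\lceil\frac{\mu(x)\hat P_{x,a}(s')}{\mu(x^\circ)M^{-i}}\Big\rceil
\]
children of $(x,a)$ with state $s'$. They share the mass
$\mu(x)\hat P_{x,a}(s')$ equally, so each has mass at most $\mu(x^\circ)M^{-i}$.
Action $a$ leads to such a child $z$ with probability $\mu(z)/\mu(x)$, and pays
the reward of the underlying transition. Masses never increase along a path.

The nodes of $\cT$ are the nodes whose depth is a multiple of $L$. A plan at
$x^\circ$ is a choice of actions at the nodes that it reaches during the next $L$
steps. Its reward is the expected reward of these steps, and $P_\alpha$ is the
distribution of the node reached after them.

\paragraph{Regularity.}
Suppose that a plan reaches $d_i$ nodes after $i$ steps. Their total mass is
$\mu(x^\circ)$, so $d_i\le M^i+Bd_{i-1}$, and hence $d_i\le(i+1)M^i\le S$. This
gives (R1). It also shows that a policy reaches at most $\omega$ nodes at any one
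depth. The $K^L$ fixed sequences of actions give (R2).

For (R3), let $\nu_{x^\circ}$ choose actions independently and uniformly at all
nodes. We use the second-moment argument for percolation on trees (Lyons, 1992).
We may assume $Z\subseteq\supp P_\alpha$ and $p=P_\alpha(Z)>0$. Let
\[
X=K^L\sum_{z\in Z}P_\alpha(z)\,\mathbf 1\{\text{the random plan can reach }z\},
\]
so that $\E X=p$. If the paths to $z,z'\in Z$ share exactly $k$ of their $L$
decision nodes, they use the same actions there, and both are reachable with
probability $K^{k-2L}$. For a given $z$, all such $z'$ lie below the ancestor of
$z$ that is $k-1$ steps from $x^\circ$. Their total probability is at most
$M^{1-k}$. Hence
\[
\E X^2\le p\sum_{k=1}^LK^kM^{1-k}\le pKL,
\qquad
\Prob\{X>0\}\ge\frac{(\E X)^2}{\E X^2}\ge\frac p{KL}.
\]

\paragraph{Accuracy of the samples.}
The sampled tree has at most $HK^H\omega=e^{O(H)}$ node/action pairs. Generate
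them in breadth-first order. For each pair $(x,a)$ with $x$ heavy and of state
$s$, we require:
\begin{enumerate}
\item[(i)] $\hat P_{x,a}$ is within $\eps/(8H^2)$ of $Tr(s,a,\cdot)$ in total
variation;
\item[(ii)] $\hat P_{x,a}(s')\le(1+1/H)\,Tr(s,a,s')$ for every $s'$ drawn at
least $n_0$ times.
\end{enumerate}
Given the earlier samples, (i) fails with probability at most
$2Be^{-c_0H/(32B^2)}$, by Hoeffding's inequality. For (ii), let $X$ count the
draws of $s'$, and apply the Chernoff bound with the upper estimate
$\max\{\E X,\,n_0/(1+1/H)\}$ of its mean. This bounds the failure probability by
$Be^{-n_0/(6H^2)}$. For large $c_0$, (i) and (ii) hold everywhere with
probability at least $0.95$. Assume from now on that they do.

\paragraph{Executing a policy.}
To execute a policy of $\cT$ in the MDP, keep a pointer into the sampled tree. At
a heavy node $x$, play the prescribed action $a$, observe $s'$, and move the
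pointer to a uniformly random child of $(x,a)$ with state $s'$. If there is no
such child, or if the pointer is at a light node, drop the pointer and continue
arbitrarily.

Couple the pointer with the random path of the same policy in the sampled tree.
That path meets a light node before depth $H$ only if its node at depth $H-1$ is
light, which has probability at most $\omega n_0/n\le\eps/(8H)$. By (i), the two
paths separate at a heavy node with probability at most $\eps/(8H)$. Their
expected total rewards therefore differ by at most $\eps/4$, however the
execution continues after the pointer is dropped. This proves (c).

Applied to an optimal policy of $\cT$, the coupling shows that the root value is
at most $V_H(s_0)+\eps/4$. Conversely, an optimal policy of the MDP defines a
policy of $\cT$, and we may keep following it after the pointer is dropped. So
the root value is at least $V_H(s_0)-\eps/4$. This proves (b).

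\paragraph{Carrying out a sweep.}
Treat the depths that occur in the front one at a time. For $i=1,\dots,L$ in this
order, and for each sequence $(a_1,\dots,a_i)$ of actions, issue a batch of $12n$
rollouts. Each rollout executes the policy of the front and, if its pointer
arrives at a node of the front at the current depth, continues with
$a_1,\dots,a_i$. Consider a heavy node $x$ reached from such a node by
$a_1,\dots,a_{i-1}$. Unless its samples for $a_i$ are already stored, it records
the next transition of the first $\lceil n\mu(x)\rceil$ rollouts whose pointer
arrives at $x$. If too few arrive, the sweep fails. The sweep uses at most
$12nHK^L$ rollouts, which is within the stated bound.

Whether a transition is recorded is decided before it is drawn. We may therefore
regard the sampled tree as drawn in advance, with recorded transitions read from
its samples and all other transitions drawn independently. In each batch, the
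transitions leading to $x$ are of the second kind. Every successor on the path to
$x$ was drawn at least $n\mu(x)\ge n_0$ times. By (ii), each rollout thus arrives
at $x$ with probability at least $\mu(x)(1+1/H)^{-H}\ge\mu(x)/3$. The expected
number of arrivals is at least $4n\mu(x)$, which is at least twice the number
needed. A shortage has probability at most $e^{-n_0/2}$. Each pair $(x,a)$ is
sampled at most once, so for large $c_0$ a union bound gives (a) with conditional
probability at least $0.95$.\qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

Choose $L$ so large that
\[
M\big((L+1)(120KL)^6\big)^{1/L}\le M+\theta/2 .
\]
Append fewer than $L$ dummy steps with zero reward, so that $L$ divides $H$. This
affects only the constant $c$. Run the procedure of Lemma~\ref{lem:refine} on the
tree of Lemma~\ref{lem:sim}, and stop with an arbitrary answer if a sweep fails.
The number of rollouts is at most
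\[
(M+\theta/2)^H(2H/\eps)^{c_1+c_2}\le(M+\theta)^H(2/\eps)^c
\]
for a suitable $c$. With probability at least $0.8$, the conclusions of both
lemmas hold. The returned policy then loses at most $\eps/4+\eps/2+\eps/4=\eps$,
and the returned number has error at most $3\eps/4$.\qed

\subsection*{Proof of Corollary~\ref{cor:anytime}}

For $k\ge1$, a trial at \emph{scale} $k$ runs the planner of
Theorem~\ref{thm:upper} with accuracy $2^{-k}$ once for each $a\in A(s_0)$, with
the first action forced to be $a$. It uses at most
$n_k=\lceil K(M+\theta)^H2^{c(k+1)}\rceil$ rollouts. Reserve for scale $k$ the
rollouts whose index is an odd multiple of $2^{k-1}$. After $n$ rollouts, at
least $t_k=\lfloor n/(2^kn_k)\rfloor$ trials at this scale are complete. If
$t_k\ge1$, let $\hat Q_k(a)$ be the median of the first $t_k$ estimates for $a$.
By Hoeffding's inequality, its error exceeds $2^{-k}$ with probability at most
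$e^{-t_k/18}$.

Let $A_0=A(s_0)$. Let $A_k$ consist of the actions of $A_{k-1}$ whose value
$\hat Q_k$ is within $2^{1-k}$ of the largest one in $A_{k-1}$. Recommend any
action of the last set that is defined. If all medians at scales $1,\dots,k$ are
accurate, then $A_k$ contains an optimal action, and all its members have simple
regret at most $2^{2-k}$. Since $t_{k-i}\ge2^it_k$, this fails with probability
at most
\[
K\sum_{i\ge0}e^{-2^it_k/18}\le19Ke^{-t_k/18}\le21K\exp\Big(-\frac{n}{18\cdot2^kn_k}\Big)
\]
when $t_k\ge1$. When $t_k=0$, the last expression exceeds $1$. Now take the least
$k$ with $2^{2-k}\le\eps$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{Proof of part (a)}

Take the full tree with $K$ actions and $B$ equally likely successors at each
step. One of its $(KB)^H$ final transitions, chosen uniformly, pays $1$, and all
other transitions pay $0$. A wrong first action has simple regret $B^{-H}$.
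Couple the run of a planner with its run on the tree without rewards. The two
runs differ with probability at most $n/(KB)^H$, and the second recommends the
right action with probability $1/K\le1/2$. Success probability $2/3$ thus
requires $n\ge(KB)^H/6$. The same construction with one successor per action
gives the bound $K^H/6$.\qed

\subsection*{Proof of part (b)}

Put
\[
d=\lceil2\log_2H\rceil,\qquad v=1+\lceil\log_{4/3}(4H)\rceil,\qquad
I=\Big\lfloor\frac{H-2}{dv}\Big\rfloor,\qquad i_0=\lceil\log_2H\rceil .
\]
We build trees in which every step has $B$ equally likely successors. A
\emph{stage} consists of $d$ steps. Its first node, a \emph{decision node}, has
two actions, and its other nodes have one. A \emph{block} consists of $v$ stages,
and the nodes at its end are its \emph{exits}. Each leaf holds a bit, which is
paid as a reward in one further step. There are no other rewards.

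\paragraph{Two distributions.}
We define distributions $\cY_i$ and $\cN_i$ on the bits of a tree that is $i$
blocks deep. Under $\cY_0$ the single bit is $1$, and under $\cN_0$ it is $0$.
For $i\ge1$, the decision nodes of the top block independently \emph{mark} some
of their actions.
\begin{itemize}
\item Under $\cY_i$, each marks one of its two actions, chosen uniformly.
\item Under $\cN_i$, each marks both actions or neither, with equal probability.
\end{itemize}
In both cases, an exit receives an independent copy of $\cY_{i-1}$ if all $v$
decisions leading to it are marked. Otherwise it receives an independent copy of
$\cN_{i-1}$.

The MDP has two first actions, which lead to two independent trees $I$ blocks
deep. One is drawn from $\cY_I$ and the other from $\cN_I$, in uniformly random
order.

\paragraph{Values.}
Following the marked actions shows that a tree from $\cY_I$ has value $1$. In a
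block marked by the rule of $\cN$, each decision outside the last stage leads to
$B^d\ge H^2$ equally likely decision nodes. More than three quarters of them
carry marks with probability at most $e^{-H^2/8}$. There are only $e^{O(H)}$
decisions, so with probability $1-o(1)$ this happens nowhere. Every policy then
crosses such a block along marked actions with probability at most
$(3/4)^{v-1}\le1/(4H)$. Reaching a bit $1$ from $\cN_I$ requires at least one
such crossing, so that tree has value at most $1/4$. With probability $1-o(1)$,
the action leading to $\cN_I$ therefore has simple regret at least $3/4$.

\paragraph{What a set of leaves reveals.}
Fix a set $Z$ of leaves. Call a node with exactly $i$ blocks below it
\emph{revealing} if $\cY_i$ and $\cN_i$, placed on its subtree, give different
laws to the bits of $Z$ in that subtree. We claim:
\begin{quote}
$(\star)$ If a node with $i\ge1$ blocks below it is revealing, then some decision
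node of its top block has revealing exits below both of its actions.
\end{quote}
Suppose that there is no such decision node. The paths to the revealing exits
then use at most one action at each decision node. The marks of these actions are
independent fair coins under both $\cY_i$ and $\cN_i$. Given all the marks, the
subtrees of the exits are independent, and the law of the bits of $Z$ below a
non-revealing exit does not depend on the marks. So the two joint laws coincide,
which proves $(\star)$.

Call the nodes with $i_0$ blocks below them \emph{gates}. A leaf is revealing
only if it belongs to $Z$. By $(\star)$, a revealing gate therefore has at least
$2^{i_0}\ge H$ leaves of $Z$ below it.

\paragraph{Counting rollouts.}
Let $h=(I-i_0)dv$ be the number of random steps above a gate. Consider a planner
with $n\le2^{I-i_0}B^h$ rollouts, and let $Z$ be the set of leaves it visits. No
reward is seen before the last step. Each rollout therefore follows a
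deterministic policy that is fixed by the planner's coins and the earlier
rollouts. Let $n(x)$ count the rollouts whose policy can reach $x$.

Given the past, a rollout whose policy can reach a gate visits it with
probability $B^{-h}$. The probability that at least $H$ of the first $B^h$ such
rollouts visit it is at most $\binom{B^h}{H}B^{-hH}\le1/H!$. There are $e^{O(H)}$
gates. So with probability $1-o(1)$, every gate $x$ visited at least $H$ times
has $n(x)>B^h$. This includes every revealing gate.

No policy can reach two exits that lie below different actions of one decision
node. By $(\star)$, a revealing node $x$ thus has revealing exits $z,z'$ with
$n(x)\ge n(z)+n(z')$. On the event above, a revealing root $x$ of either tree
would have $n(x)>2^{I-i_0}B^h\ge n$, which is impossible. Hence, with probability
$1-o(1)$, neither root is revealing.

Fix the planner's coins. The probability of a transcript is the probability of
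its observed bits, times a factor that does not depend on the MDP drawn. A
transcript for which neither root is revealing is therefore equally likely under
the two orders of the trees. It follows that the planner recommends the action
leading to $\cY_I$ with probability at most $1/2+o(1)$. For large $H$, there is
then an MDP on which its simple regret is at most $1/2$ with probability less
than $2/3$. Since $h=H-O(\ln^3H)$ and $I-i_0=\Omega(H/\ln^2H)$,
\[
N(K,B,H,\eps)>2^{I-i_0}B^h\ge B^H\exp\big(c_3H/\ln^2H\big)
\]
for some $c_3>0$ and all large $H$.\qed

\end{document}
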